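# Convergence and Jamming of a Reduced Space Quasi-Newton Barrier Algorithm: Linear versus Convex Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual barrier algorithm of Wächter and Biegler, which takes one common step size for primal and dual variables, was shown to converge globally under the hypothesis that its penalty parameter stays bounded. We show that this hypothesis can fail on convex problems. For every barrier parameter and every fraction-to-the-boundary parameter, we construct a strictly feasible problem with a strongly convex quadratic objective and three convex quadratic inequalities. From a specially chosen starting point, the primal iterates converge to an infeasible point while the dual iterates remain bounded. For strictly feasible linear constraints, on the other hand, we prove the hypothesis and global convergence. The objective may be nonconvex, provided that the primal iterates, the quasi-Newton matrices and their inverses are bounded.

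## 1 Introduction

This paper asks for which problems of the form

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0,\qquad x_i\ge 0\ \text{ for } i\in\mathcal I, \tag{1.1}$$

a line search interior point method can get stuck at the bounds. Here $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth, $m<n$, and $\emptyset\ne\mathcal I\subseteq\{1,\dots,n\}$. We study the algorithm of Wächter and Biegler [11] for the *barrier problem*

$$\min\ \varphi_\mu(x):=f(x)-\mu\sum_{i\in\mathcal I}\ln x_i\quad\text{s.t.}\quad c(x)=0 \tag{1.2}$$

with fixed $\mu>0$. Their global result [11, Theorem 3.2] assumes a bounded penalty parameter. By [11, Lemmas 3.2 and 3.3], this amounts essentially to assuming that the iterates stay away from the bounds.

Some such assumption is needed. In the well-known example of [12], a whole class of methods *jams* at infeasible points; see also [3, 5]. That example is nonconvex, and its linearized constraints are inconsistent with the bounds. This inconsistency cannot occur if the constraints are strictly feasible and are either linear or convex inequalities with slacks. It is therefore natural to ask whether the algorithm is safe in these two cases. The answers turn out to differ.

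* **Convex quadratic constraints (Theorem 4.1).** For every choice of its parameters, the algorithm can converge to an infeasible point when minimizing the squared norm over a strictly feasible intersection of three paraboloids. The dual iterates are bounded, and the quasi-Newton matrix is always the identity. The dimension depends on the fraction-to-the-boundary parameter, and the starting point is special.
* **Linear constraints (Theorem 3.1).** If there is a strictly feasible point, jamming is impossible, even for a nonconvex objective. We assume bounded primal iterates and bounded, uniformly positive definite quasi-Newton matrices. Nothing is assumed about the dual iterates, the penalty parameter, or nondegeneracy.

Earlier convergence guarantees rely on other algorithmic devices. These include enforced centrality conditions [6, 8], trust regions [4], a restoration phase [13], and feasible or shifted iterates [1, 2]. Hamad and Hinder [7] recently analyzed a different barrier method for convex constraints, noting that the solver of [13] has no comparable guarantee. The closest precursor of our counterexample is Mascarenhas' shrinking zigzag for primal affine scaling with step fraction 0.999 [9]. From it we take the idea of a self-similar orbit. The idea of following the individual complementarity products comes from [11, Lemma 3.3], where they are bounded from above. Here we bound them from below.

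Section 2 recalls the algorithm, Section 3 treats linear constraints, and Section 4 constructs the counterexample. The last two sections are independent of each other.

We write $\|\cdot\|$ for the Euclidean norm and $e$ for the vector of ones. Products, quotients and inequalities of vectors are componentwise. The index $k$ counts iterations and is often dropped, the index $i$ denotes components, and $\Delta x:=x_{k+1}-x_k$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $k$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## 2 The Algorithm

### 2.1 The Search Directions

Let $A=\nabla c(x)$ have full column rank, let the columns of $Z$ be a basis of the null space of $A^T$, and let $[Y\ Z]$ be nonsingular. The dual variables satisfy $v_i>0$ for $i\in\mathcal I$. The matrix $\Sigma$ is diagonal with entries $v_i/x_i$ for $i\in\mathcal I$. Outside $\mathcal I$, the entries of $v$, $d^v$ and $\Sigma$ are zero. The search direction $d=(d^x,d^v)$ is

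$$d^x=Yp_Y+Zp_Z,\qquad d^v_i=\frac{\mu}{x_i}-v_i-\frac{v_i}{x_i}d^x_i\quad(i\in\mathcal I),$$

where

$$p_Y=-(A^TY)^{-1}c,\qquad p_Z=-(B+Z^T\Sigma Z)^{-1}Z^T\left(\nabla\varphi_\mu+\Sigma Yp_Y\right)$$

and $B$ is the quasi-Newton matrix. With $\hat v:=v+d^v$, these formulas are equivalent to

$$A^Td^x=-c, \tag{2.1a}$$
$$Z^T\hat v=Z^T\nabla f+Bp_Z, \tag{2.1b}$$
$$v_id^x_i+x_i\hat v_i=\mu\quad(i\in\mathcal I). \tag{2.1c}$$

We call $w_i:=x_iv_i$, $i\in\mathcal I$, the *products*, and set $\underline w:=\min_{i\in\mathcal I}w_i$. By (2.1c),

$$w_i(\alpha):=(x_i+\alpha d^x_i)(v_i+\alpha d^v_i)=w_i+\alpha(\mu-w_i)+\alpha^2d^x_id^v_i,\qquad d^x_id^v_i\le\frac{(\mu-w_i)^2}{4w_i}. \tag{2.2}$$

### 2.2 The Merit Function

The line search uses

$$\phi_\nu(x,v):=\psi(x,v)+\nu\|c(x)\|,\qquad \psi(x,v):=\varphi_\mu(x)+\sum_{i\in\mathcal I}(w_i-\mu\ln w_i).$$

Let

$$\pi_k:=\nabla\varphi_\mu^TYp_Y-\min\{0,\ (Yp_Y)^T\Sigma Zp_Z\}.$$

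The algorithm keeps $\nu_k=\nu_{k-1}$ if this value satisfies

$$\nu_k\|c_k\|\ge\pi_k+\rho\|c_k\|. \tag{2.3}$$

Otherwise it sets $\nu_k=\pi_k/\|c_k\|+2\rho$, which is an increase by at least $\rho$. By the proof of [11, Lemma 3.1], the directional derivative of $\phi_{\nu_k}$ along $d$ satisfies

$$D\phi_k=\nabla\psi^Td-\nu_k\|c\|\le-p_Z^TBp_Z-\sum_{i\in\mathcal I}\frac{(\mu-w_i)^2}{w_i}-\rho\|c\|. \tag{2.4}$$

### 2.3 Description of the Algorithm

**Algorithm.** Choose $\mu,\rho,\nu_{-1}>0$, $\iota,\eta\in(0,1)$, $0<\tau<\bar\tau<1$, a positive definite $B_0$, and a point $(x_0,v_0)$ whose components in $\mathcal I$ are positive. For $k=0,1,\dots$:

1. Compute $d$ and $\nu_k$.
2. Let $\alpha_k$ be the largest $\alpha\in(0,1]$ with
$$x_i+\alpha d^x_i\ge(1-\iota)x_i,\qquad v_i+\alpha d^v_i\ge(1-\iota)v_i\qquad(i\in\mathcal I). \tag{2.5}$$
3. Until the Armijo condition
$$\phi_{\nu_k}(x+\alpha_kd^x,v+\alpha_kd^v)\le\phi_{\nu_k}(x,v)+\eta\alpha_kD\phi_k \tag{2.6}$$
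holds, replace $\alpha_k$ by a number in $[\tau\alpha_k,\bar\tau\alpha_k]$.
4. Set $(x_{k+1},v_{k+1})=(x_k,v_k)+\alpha_kd$.
5. Update $B_k$ by the BFGS or SR1 formula with the pair
$$\left(\alpha_kp_Z,\ \ Z_{k+1}^T\nabla f(x_{k+1})-Z_k^T\nabla f(x_k)\right), \tag{2.7}$$
or skip the update.

Step 2 is the implemented variant of Step 6(b) in [11]. The rule for skipping updates plays no role below. We only consider infinite sequences of iterates.

## 3 Global Convergence for Linear Constraints

**Assumption 3.1**

I. *We have $c(x)=A^Tx-b$, where $A$ has full column rank. The matrices $Y$ and $Z$ are constant, and $\nabla f$ is Lipschitz continuous on bounded sets.*

II. *The sequence $\{x_k\}$ is bounded.*

III. *The eigenvalues of all $B_k$ lie in a fixed interval $[\beta_1,\beta_2]\subset(0,\infty)$.*

By (2.1a), $c_k=\theta_kc_0$ with $\theta_k:=\prod_{j<k}(1-\alpha_j)$. In particular, condition II is automatic if the feasible set is nonempty and bounded. If $c_0=0$, we put $\theta_k:=0$ instead. Define

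$$\theta_\infty:=\lim\theta_k,\qquad \varepsilon_k:=\theta_k-\theta_\infty,\qquad \chi_k:=\begin{cases}\varepsilon_k/\theta_k&\text{if }\theta_\infty>0,\\ 1&\text{if }\theta_\infty=0,\end{cases}$$

$$V_k:=1+\max_{j\le k}\|v_j\|,\qquad R_k:=V_k/\chi_k.$$

Then $0<\alpha_k\le\chi_k\le1$, and $R_k\ge1$ is nondecreasing. Assumption 3.1 is in force throughout this section, and all estimates are for sufficiently large $k$.

We first represent the infeasibility by a vector that is small wherever $x$ is small. The proof uses a maximum volume basis, a standard device in the study of scaled projections (cf. [10]).

**Lemma 3.1** *There are vectors $\xi=\xi_k$ with $A^T\xi=c_k$, $\|\xi\|\lesssim1$, and $|\xi_i|\le nx_i/\chi_k$ for $i\in\mathcal I$.*

**Proof:** Let $a_i$ be the columns of $A^T$. Put $\omega_i=x_i$ for $i\in\mathcal I$ and $\omega_i=1+|x_i|$ otherwise. Choose $m$ indices $\mathcal B$ that maximize $|\det(\omega_ia_i)_{i\in\mathcal B}|$. By Cramer's rule, each $\omega_ja_j$ is a combination of these columns with coefficients in $[-1,1]$. Hence the solution $x'$ of $A^Tx'=A^Tx$ that is supported on $\mathcal B$ satisfies $|x'_i|\le n\omega_i$.

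Write $x'=g+\varepsilon_kg'$, where $g$ and $g'$ are supported on $\mathcal B$, $A^Tg=b+\theta_\infty c_0$, and $A^Tg'=c_0$. There are finitely many bases and $\varepsilon_k\to0$. Thus, for large $k$, each component satisfies $g_i=0$ or $|g_i|\ge2\varepsilon_k|g'_i|$. In both cases $\varepsilon_k|g'_i|\le|x'_i|$. Take $\xi=\theta_kg'$. □

We have $d^x+\xi=Z(p_Z+p')$ with $p'$ bounded, so (2.1b) gives

$$\sum_{i\in\mathcal I}(d^x_i+\xi_i)\hat v_i=(p_Z+p')^T(Z^T\nabla f+Bp_Z)\ge\frac{\beta_1}{2}\|p_Z\|^2-C. \tag{3.1}$$

On the other hand, $v_i(d^x_i+\xi_i)+x_i\hat v_i=\mu+v_i\xi_i$ by (2.1c). Therefore

$$(d^x_i+\xi_i)\hat v_i\le\frac{(\mu+v_i\xi_i)^2}{4w_i}\le\frac{\mu^2}{2w_i}+\frac{v_i\xi_i^2}{2x_i}\le\frac{\mu^2}{2w_i}+CR_k. \tag{3.2}$$

The next lemma shows that (2.5) alone keeps the products from becoming too small.

**Lemma 3.2** *We have $\underline w_k\gtrsim1/R_k$ and $\|p_Z\|^2\lesssim R_k$.*

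**Proof:** Both factors of $w_i(\alpha)$ are affine in $\alpha$. By (2.5), each is bounded on $[0,\alpha_k]$ by $(1-\iota)^{-1}$ times its value at $\alpha_k$. Thus

$$w_i(\alpha_k)\ge(1-\iota)^2w_i(\alpha)\qquad\text{for }0\le\alpha\le\alpha_k. \tag{3.3}$$

Let $N=|\mathcal I|$ and $m_j=\kappa^{N+1-j}$ for $1\le j\le N+1$, where $\kappa\le(1-\iota)^2/2$ is a small positive constant. We show by induction on $k$ that

$$\sum_{i\in J}w_{k,i}\ge m_{|J|}/R_k\qquad\text{for all nonempty }J\subseteq\mathcal I. \tag{3.4}$$

For small $\kappa$, this holds at the index from which Lemma 3.1 applies.

Suppose that it holds at $k$. Fix $J$, and put $j=|J|$, $R=R_k$, $W(\alpha)=\sum_{i\in J}w_i(\alpha)$ and $W=W(0)$. Since $R_{k+1}\ge R$, it suffices to prove $W(\alpha_k)\ge m_j/R$. By (3.3), we may assume

$$W<(1-\iota)^{-2}m_j/R.$$

Applying (3.4) to $J\cup\{i\}$ then gives $w_i\ge m_{j+1}/(2R)$ for every $i\in\mathcal I\setminus J$. Hence (3.1) and (3.2) imply

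$$\sum_{i\in J}(d^x_i+\xi_i)\hat v_i\ge-CR/m_{j+1}.$$

Let $0\le\alpha\le\alpha_k$. The numbers $\alpha v_id^x_i$ and $\alpha x_i\hat v_i$ are at least $-w_i$, and their sum is $\alpha\mu$. Both are therefore at most $w_i+\alpha\mu$ in absolute value. We insert

$$d^x_id^v_i=(d^x_i+\xi_i)\hat v_i-v_id^x_i-\xi_i\hat v_i$$

into (2.2) and use $|\xi_i|\le nRx_i$. This yields

$$W(\alpha)\ge W+\alpha\left(\mu-C_1RW-C_1\alpha R/m_{j+1}\right),$$

where $C_1$ does not depend on $\kappa$. For small $\kappa$ we have $C_1RW\le\mu/2$. With $\bar\alpha:=\mu m_{j+1}/(4C_1R)$, it follows that

$$W(\alpha)\ge W+\alpha\mu/4\qquad\text{for }0\le\alpha\le\min\{\alpha_k,\bar\alpha\}.$$

If $\alpha_k\le\bar\alpha$, then $W(\alpha_k)\ge W\ge m_j/R$. Otherwise (3.3) gives

$$W(\alpha_k)\ge(1-\iota)^2W(\bar\alpha)\ge\frac{(1-\iota)^2\mu^2m_{j+1}}{16C_1R}\ge\frac{m_j}{R},$$

again for small $\kappa$. This proves (3.4), and with it the first claim. The second claim follows from (3.1) and (3.2). □

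For the next three lemmas we suppose that there are $\delta>0$ and a bounded sequence $\{\bar x_k\}$ with

$$c(\bar x_k)=c(x_k),\qquad \bar x_{k,i}\ge\delta\quad(i\in\mathcal I). \tag{3.5}$$

Given a feasible point $\bar x$ of (1.1), the choice $\bar x_k=\theta_kx_0+(1-\theta_k)\bar x$ works if $\bar x$ is strictly feasible or if $\theta_\infty>0$.

**Lemma 3.3** *If (3.5) holds, then $\{v_k\}$ is bounded.*

**Proof:** We use the following observation twice. Suppose that nonnegative sequences satisfy

$$u_{k+1}\le(1-\alpha_k)u_k+C\alpha_k\sqrt{R_k}+r_k\qquad(k\ge l).$$

Then

$$u_k\le u_l+C'\sqrt{V_k}+\sum_{j=l}^{k-1}r_j, \tag{3.6}$$

with $C'$ independent of $l$. For $\theta_\infty=0$ this follows by induction. For $\theta_\infty>0$ it follows from $\alpha_j/\sqrt{\chi_j}\le2(\sqrt{\varepsilon_j}-\sqrt{\varepsilon_{j+1}})/\sqrt{\theta_\infty}$.

By (2.1b),

$$Z^T\Delta v=\alpha_k\left(Z^T\nabla f+Bp_Z-Z^Tv\right). \tag{3.7}$$

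Lemma 3.2 and (3.6) therefore give $\|Z^Tv_k\|\lesssim\sqrt{V_k}$, and then $\|Z^T\Delta v\|\lesssim\alpha_k\sqrt{R_k}$.

The vectors $\alpha_kp_Z$ are bounded because $\{x_k\}$ is. Moreover, $\|\alpha_kYp_Y\|\lesssim\varepsilon_k-\varepsilon_{k+1}$. Consequently

$$\Delta x^T\Delta v\le C\alpha_k\sqrt{R_k}+C(\varepsilon_k-\varepsilon_{k+1})V_{k+1}.$$

Summing (2.2) over $\mathcal I$ and using (3.6), we obtain

$$x_k^Tv_k\le x_l^Tv_l+C\sqrt{V_k}+C\varepsilon_lV_k\qquad(k\ge l).$$

Since $\bar x_k-x_k$ is bounded and lies in the range of $Z$,

$$\delta\|v_k\|\le\bar x_k^Tv_k\le x_l^Tv_l+C\sqrt{V_k}+C\varepsilon_lV_k,$$

with $C$ independent of $l$. Fix $l$ with $C\varepsilon_l\le\delta/2$. Taking running maxima gives $V_k\lesssim1+\sqrt{V_k}$. □

Only the following lemma uses the merit function.

**Lemma 3.4** *If (3.5) holds, then $\alpha_k\gtrsim\underline w_k$ and*

$$\|d^x\|^2+\sum_{i\in\mathcal I}w_i\left[(d^x_i/x_i)^2+(d^v_i/v_i)^2\right]\lesssim1/\underline w_k. \tag{3.8}$$

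**Proof:** By Lemma 3.3, the numbers $w_i$ and $v_i\xi_i$ are bounded. We sum the identity

$$\frac{v_i^2(d^x_i+\xi_i)^2+x_i^2\hat v_i^2}{w_i}+2(d^x_i+\xi_i)\hat v_i=\frac{(\mu+v_i\xi_i)^2}{w_i}$$

and use (3.1). This gives (3.8). In particular,

$$T:=\|d^x\|^2+\sum_{i\in\mathcal I}\left[(d^x_i/x_i)^2+(d^v_i/v_i)^2\right]\lesssim\underline w^{-2}.$$

Thus (2.5) holds for all $\alpha$ up to a small constant multiple of $\underline w$. For these $\alpha$, Taylor's theorem and the linearity of $c$ give

$$\phi_{\nu_k}(x+\alpha d^x,v+\alpha d^v)\le\phi_{\nu_k}(x,v)+\alpha D\phi_k+C\alpha^2T,$$

with $C$ independent of $\nu_k$.

If $\underline w\le\mu/2$, then $|D\phi_k|\gtrsim1/\underline w$ by (2.4). If $\underline w>\mu/2$, then $x_i,v_i\asymp1$ for $i\in\mathcal I$, and so

$$T\lesssim\|p_Z\|^2+\|c\|^2+\|w-\mu e\|^2\lesssim|D\phi_k|.$$

In both cases $T\lesssim|D\phi_k|/\underline w$. Hence (2.6) also holds for all $\alpha$ up to a small constant multiple of $\underline w$. Backtracking loses at most the factor $\tau$. □

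We can now exclude jamming at infeasible points.

**Lemma 3.5** *If (3.5) holds, then $\theta_\infty=0$.*

**Proof:** Suppose that $\theta_\infty>0$, and write $\varepsilon=\varepsilon_k$.

*Step 1: Orders of magnitude.* The preceding lemmas give $\varepsilon\lesssim\underline w_k\lesssim\alpha_k\le\chi_k\lesssim\varepsilon$. Hence $\underline w_k\asymp\alpha_k\asymp\varepsilon$, and

$$\gamma_k:=1-\varepsilon_{k+1}/\varepsilon_k\ge\gamma$$

for some $\gamma>0$. By (3.3), also $\varepsilon_{k+1}\gtrsim\varepsilon_k$. From (3.8),

$$\|\Delta x\|\lesssim\sqrt\varepsilon,\qquad \frac{|\Delta x_i|}{x_i}+\frac{|\Delta v_i|}{v_i}\lesssim\sqrt{\varepsilon/w_i}\lesssim1. \tag{3.9}$$

Together with (2.5), this shows that $x_i$ and $v_i$ change by bounded factors in each step, for $i\in\mathcal I$. It also gives $|\Delta w_i|\lesssim\varepsilon$. Since $\varepsilon_k$ decays geometrically, there are limits $x_\infty$ and $w_\infty$ with

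$$\|x_k-x_\infty\|\lesssim\sqrt\varepsilon,\qquad \|w_k-w_\infty\|\lesssim\varepsilon.$$

Let $J=\{i\in\mathcal I:w_{\infty,i}=0\}$. This set is nonempty, and $w_i\asymp\varepsilon$ on $J$. Moreover, $x_{\infty,i}=0$ on $J$. Otherwise (3.9) would give $\Delta x_i\Delta v_i=O(\varepsilon^{3/2})$, so that $w_i$ would eventually increase by (2.2). For $i\in\mathcal I\setminus J$, we get from (3.9) and (2.2)

$$|\Delta v_i|\lesssim\sqrt\varepsilon,\qquad \Delta x_i\Delta v_i\le C\varepsilon^2. \tag{3.10}$$

*Step 2: A test inequality.* Along any subsequence,

$$A^Tu=0,\quad\|u-\Delta x\|=o(\sqrt\varepsilon)\qquad\Longrightarrow\qquad\sum_{i\in J}u_i\Delta v_i\ge-o(\varepsilon). \tag{3.11}$$

Indeed, $u=Z(\alpha_kp_Z+o(\sqrt\varepsilon))$ with $\alpha_kp_Z=O(\sqrt\varepsilon)$. Also $Z^T\Delta v=\alpha_kBp_Z+O(\varepsilon)$ by (3.7). Thus $u^T\Delta v\ge-o(\varepsilon)$. By (3.10), the indices outside $J$ contribute at most $o(\varepsilon)$.

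*Step 3: We have $X_k:=\max_{i\in J}x_{k,i}\lesssim\varepsilon_k$.* Otherwise there is a subsequence along which $X_k/\varepsilon_k\to\infty$ and all ratios $x_{k,i}/X_k$, $i\in J$, converge. Let $K\ne\emptyset$ consist of those $i\in J$ for which the limit is positive. Note that $X_k\lesssim\sqrt{\varepsilon_k}$.

Fix $l$, and consider any of the iterations $k,\dots,k+l-1$, with $k$ in the subsequence. There we have

* $A^T\Delta x=o(X_k)$;
* $\Delta x_i=o(X_k)$ for $i\in J\setminus K$;
* $\Delta v_i=O(\varepsilon/X_k)$ for $i\in K$.

Let $u$ be the orthogonal projection of $\Delta x$ onto the fixed subspace $\{u:A^Tu=0,\ u_i=0\text{ for }i\in J\setminus K\}$. Then $\|u-\Delta x\|=o(X_k)$, and (3.11) gives

$$\sum_{i\in K}\Delta x_i\Delta v_i\ge-o(\varepsilon).$$

Since $\alpha_k(\mu-w_i)\gtrsim\varepsilon$ on $K$, (2.2) shows that $\sum_{i\in K}w_i$ increases in each of these $l$ iterations once $k$ is large. Consequently

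$$\varepsilon_k\lesssim\sum_{i\in K}w_{k,i}\le\sum_{i\in K}w_{k+l,i}\lesssim(1-\gamma)^l\varepsilon_k,$$

with constants independent of $l$. This is impossible for large $l$.

*Step 4: The contradiction.* The linear system

$$A^T\zeta=\varepsilon c_0,\qquad \zeta_i=x_i\quad(i\in J)$$

is solved by $x_k-x_\infty$. By Step 3, its least norm solution $\zeta$ is $O(\varepsilon)$. We may therefore apply (3.11) to $u=\Delta x+\gamma_k\zeta$, and obtain

$$\sum_{i\in J}\Delta x_i\Delta v_i\ge-\gamma_k\sum_{i\in J}x_i\Delta v_i-o(\varepsilon).$$

By (2.1c) and (2.5), $x_i\Delta v_i\le\alpha_k(\mu-w_i)+\iota w_i$. For $W_k:=\sum_{i\in J}w_{k,i}\asymp\varepsilon_k$, (2.2) now yields

$$W_{k+1}\ge(1-\iota\gamma_k)W_k+(1-\gamma_k)\alpha_k\sum_{i\in J}(\mu-w_i)-o(\varepsilon)\ge(1-\iota\gamma_k-o(1))W_k.$$

Dividing by $\varepsilon_{k+1}=(1-\gamma_k)\varepsilon_k$, we get

$$\frac{W_{k+1}}{\varepsilon_{k+1}}\ge\big(1+(1-\iota)\gamma-o(1)\big)\frac{W_k}{\varepsilon_k}.$$

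This contradicts $W_k\asymp\varepsilon_k$. □

**Theorem 3.1** *Let Assumption 3.1 hold, and let the starting point and the parameters of the algorithm be arbitrary.*

*(a) If (1.1) has a feasible point, then $c(x_k)\to0$.*

*(b) Suppose that (1.1) has a feasible point $\bar x$ with $\bar x_i>0$ for all $i\in\mathcal I$. Then $\{v_k\}$ and $\{\nu_k\}$ are bounded. The step sizes and the components $x_{k,i}$, $v_{k,i}$, $i\in\mathcal I$, are bounded away from zero, and*

$$\lim_{k\to\infty}\left(\|Z^T\nabla\varphi_\mu(x_k)\|+\|w_k-\mu e\|+\|c(x_k)\|\right)=0.$$

**Proof:** (a) If $\theta_\infty>0$, then (3.5) holds, which contradicts Lemma 3.5.

(b) Now (3.5) holds and $\chi_k=1$. By Lemmas 3.2–3.4, $v_k$ and $p_Z$ are bounded, while $\underline w_k$ and $\alpha_k$ are bounded away from zero. The same lower bound then holds for $x_{k,i}$ and $v_{k,i}$, up to a constant. It follows that $|\pi_k|\lesssim\|c_k\|$, so $\nu_k$ is bounded and eventually constant.

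The merit function is bounded below along the iterates, and hence (2.6) gives $D\phi_k\to0$. By (2.4), the vectors $p_Z$, $w-\mu e$ and $c$ tend to zero. The definition of $p_Z$ then gives $Z^T\nabla\varphi_\mu\to0$. □

## 4 Jamming for Convex Quadratic Constraints

We now consider problems in the variables $x=(y,z,s)\in\mathbb R\times\mathbb R^P\times\mathbb R^3$ of the form

$$\min\ \tfrac12\left(y^2+\|z\|^2\right)\quad\text{s.t.}\quad \tfrac12z^TQ_iz-y-\mu a_i+s_i=0,\quad s_i\ge0\quad(i=1,2,3), \tag{4.1}$$

where the $Q_i$ are positive definite and $a>0$. This is the slack formulation of three convex inequalities. The point $(y,z)=0$ is both strictly feasible and optimal. By convexity, the linearized constraints at any point admit a step to $(y,z)=0$ with new slacks at least $\mu a$. The mechanism of [12] is therefore absent.

The construction has three parts. We first find a periodic sequence of dual variables along which the slacks shrink. We then fit the matrices $Q_i$ to this sequence. Finally, we show that the algorithm follows it asymptotically.

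### 4.1 A Shrinking Cycle

In the cycle, a long zigzag drives all products down. One dual variable is then pushed towards zero, until its centering term throws the dual variables back to where they began.

**Lemma 4.1** *For every $\iota\in(0,1)$ there are an integer $P$, a number $q\in(0,1)$, numbers $t_0,\dots,t_{P-1}>0$, and positive vectors $a$, $s_k$, $v_k\in\mathbb R^3$ $(0\le k\le P)$ with*

$$e^Tv_k=1,\qquad v_P=v_0,\qquad s_P=qs_0,$$

*such that the following hold for $0\le k<P$.*

I. *$v_k\Delta s_k+s_k\Delta v_k=t_ke$.*

II. *The smallest of the six ratios $s_{k+1,i}/s_{k,i}$ and $v_{k+1,i}/v_{k,i}$ equals $1-\iota$, and it is attained only once.*

III. *$(\Delta s_k-t_ka)^T\Delta v_k>0$.*

IV. *The vectors $\Delta v_0,\dots,\Delta v_{P-1}$ are pairwise linearly independent.*

**Proof:** In this proof let $b=\Delta v_k/v_k$, $w=s_kv_k$ and $W=e^Tw$. Property I is equivalent to either of

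$$\frac{s_{k+1,i}}{s_{k,i}}=1-b_i+\frac{t_k}{w_i},\qquad w_{k+1,i}=(1+b_i)\big((1-b_i)w_i+t_k\big). \tag{4.2}$$

Given I, property III becomes

$$t_k\Gamma_k>\sum_iw_ib_i^2,\qquad\text{where }\ \Gamma_k:=e^Tb-a^T\Delta v_k. \tag{4.3}$$

Let $M$ be a large integer. All constants below depend only on $\iota$. Put

$$h=M^{-5},\qquad r=1+\iota+h^2,\qquad P=2M^2+M+1,\qquad a=M^{16}(2-\iota,\ 1-\iota,\ 1).$$

With $u(v):=(1-\iota)v_1-\iota v_2$, we have $a^T\Delta v=M^{16}u(\Delta v)$ whenever $e^T\Delta v=0$.

*Step 1: The dual variables.* For $0\le k\le2M^2$ let

$$v_k=\big(\iota m_k+u_k,\ (1-\iota)m_k-u_k,\ 1-m_k\big),\qquad u_k=(2M^2-k)h,$$

where

$$m_k=\frac1{1+r}\ \ (k\text{ even}),\qquad m_1=\frac{1+\iota r}{1+r},\qquad m_k=\frac r{1+r}\ \ (k\ge3\text{ odd}).$$

Then $u(v_k)=u_k\in[0,2M^{-3}]$.

In each of the next $M$ steps, multiply the first component by $1-\iota$. Over these steps, raise the second component in equal increments from $(1-\iota)/(1+r)$ to

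$$\frac{v_{0,2}}{1-\iota}=\frac1{1+r}-\frac{2M^{-3}}{1-\iota}.$$

The third component is determined by $e^Tv=1$ and exceeds $1/3$. This defines $v_k$ up to $k=P-1$. Finally, put $v_P=v_0$.

For large $M$, the steps have the following form.

(i) For $k=0$, we have $b_3=-\iota$, and $b_1,b_2=\iota(1+\iota)+o(1)\in(0,2)$.

(ii) For $k=1$, we have $b_3=\iota/(1-\iota)$. The ratios $1+b_1$ and $1+b_2$ equal $(1+\iota+\iota^2)^{-1}+o(1)\in(1-\iota,1)$.

(iii) For even $k$ with $2\le k<2M^2$,
$$1+b_1=r-\frac{(r-1)u_k+h}{v_{k,1}},\qquad 1+b_2=r+\frac{(r-1)u_k+h}{v_{k,2}},\qquad 1+b_3=\frac1r.$$
Thus $b_1<\iota$ and $b_2\ge\iota+h$, and both equal $\iota+O(M^{-3})$. For odd $k$ in this range, $b_3=\iota+h^2$, and $1+b_1$ and $1+b_2$ equal $1/r+O(M^{-3})$.

(iv) For $2M^2\le k\le P-2$, we have $b_1=-\iota$ and $b_2,b_3\in(-\iota,2)$.

(v) For $k=P-1$, we have $b_2=-\iota$, $b_3=o(1)$ and $b_1\asymp(1-\iota)^{-M}$.

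In each step of type (ii) or (iii), exactly one index $j$ has $b_j>\iota$. It satisfies $b_j-\iota\gtrsim h^2$, and the other two indices have $|b_i|<\iota$.

In all steps except the last, $u$ decreases by at least $h$. In the last step, $b_1$ is exponentially large in $M$. Hence

$$\Gamma_k\gtrsim M^{11}\quad(k<P-1),\qquad \Gamma_{P-1}\ge b_1/2. \tag{4.4}$$

*Step 2: Property IV.* No $\Delta v_k$ has first component zero, so it suffices to make the slopes $\Delta v_{k,2}/\Delta v_{k,1}$ distinct. The slopes for $k=0$ and $k=P-1$ have opposite signs.

Perturb $v_2,\dots,v_{P-2}$ along $(0,1,-1)$. The remaining slopes then range over a relatively open subset of an affine hyperplane whose equation has no zero coefficient. An arbitrarily small generic perturbation therefore makes all slopes distinct. It preserves the equalities $b_i=-\iota$ in (i), (iv) and (v). If it is small enough, it also preserves all strict inequalities and order estimates above. These are the only properties used from now on.

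*Step 3: The slacks.* Define

$$t_k=\begin{cases}3W&\text{in (i) and (iv)},\\ (b_j-\iota)w_j&\text{in (ii) and (iii)},\\ 3b_1W&\text{in (v)}.\end{cases}$$

For any $w_0>0$, formula (4.2) then generates positive vectors satisfying I and II. In (ii) and (iii), the ratio $1-\iota$ is attained by the slack $s_j$. In the other steps all slacks increase, and this ratio is attained by a dual variable.

Each map $w_k\mapsto w_{k+1}$ is linear and nonnegative, with positive diagonal. The map for $k=0$ has only positive entries. The map $w_0\mapsto w_P$ is therefore given by a positive matrix. Let $w_0$ be its Perron eigenvector and $q>0$ the eigenvalue, and put $s_k=w_k/v_k$. Then $s_P=qs_0$.

*Step 4: Property III and $q<1$.* After step (i), every product is comparable to $e^Tw_0$, by (4.2). The same is true after step (ii). Two consecutive steps of type (iii) have the matrix

$$\kappa I+O(M^{-3}),\qquad\text{where }\ \kappa=(1-\iota^2)\left(1-\frac{\iota^2}{(1+\iota)^2}\right)\in(0,1).$$

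A product of $l\le M^2$ such matrices equals $\kappa^l(I+O(1/M))$. The three products thus remain comparable to each other throughout (iii).

By (4.4), in (ii) and (iii) we have $t_k\Gamma_k\gtrsim h^2M^{11}W=MW$. In (i) and (iv) we have $t_k\Gamma_k\gtrsim M^{11}W$. Since $b$ is bounded in these steps, (4.3) holds for large $M$. In (v),

$$t_k\Gamma_k\ge\tfrac32b_1^2W>\sum_iw_ib_i^2.$$

This proves III.

Finally, (4.2) gives $e^Tw_{k+1}\le W+t_k(3+e^Tb)$. A step of type (iv) thus multiplies $W$ by at most 28, and step (v) multiplies it by $O(b_1^2)$. Altogether,

$$q\le C\,\kappa^{M^2}\,28^M(1-\iota)^{-2M}<1$$

for large $M$. □

### 4.2 The Quadratic Constraints

For symmetric matrices $Q_1,Q_2,Q_3$, write

$$Q(v):=\sum_iv_iQ_i,\qquad \mathcal Q(z,z'):=(z^TQ_iz')_{i=1}^3\in\mathbb R^3.$$

**Lemma 4.2** *For the cycle of Lemma 4.1 there are positive definite $Q_1,Q_2,Q_3\in\mathbb R^{P\times P}$ and vectors $z_0,\dots,z_P\in\mathbb R^P$ with $z_P=\sqrt q\,z_0$ such that, for $0\le k<P$,*

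$$\Delta z_k+Q(\Delta v_k)z_k=0,\qquad \mathcal Q(z_k,\Delta z_k)+\Delta s_k-t_ka\in\mathbb Re. \tag{4.5}$$

**Proof:** Let $g_k=\Delta s_k-t_ka$. By property III, we can choose nonzero, mutually orthogonal vectors $\Delta z_k\in\mathbb R^P$ with $\|\Delta z_k\|^2=g_k^T\Delta v_k$. Put

$$z_0=-\frac1{1-\sqrt q}\sum_{k=0}^{P-1}\Delta z_k,\qquad z_{k+1}=z_k+\Delta z_k.$$

Then $z_P=\sqrt q\,z_0$. The span of $z_0,\dots,z_{P-1}$ contains every $\Delta z_k$, so these vectors form a basis.

We define the symmetric bilinear map $\mathcal Q$ on this basis. The first equation in (4.5) is equivalent to

$$\Delta v_k^T\mathcal Q(z_j,z_k)=-z_j^T\Delta z_k\qquad(0\le j,k<P). \tag{4.6}$$

For $j\ne k$, the pairs $(j,k)$ and $(k,j)$ impose two linear equations on the vector $\mathcal Q(z_j,z_k)$. These are solvable by property IV. Having chosen solutions, set

$$\mathcal Q(z_k,z_k):=\mathcal Q(z_k,z_{k+1})+g_k,$$

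using $z_P=\sqrt q\,z_0$ when $k=P-1$. Then $\mathcal Q(z_k,\Delta z_k)+g_k=0$. Moreover,

$$\Delta v_k^T\mathcal Q(z_k,z_k)=-z_{k+1}^T\Delta z_k+\|\Delta z_k\|^2=-z_k^T\Delta z_k,$$

so (4.6) also holds for $j=k$.

Finally, add the same large multiple of the identity to all three matrices. This makes them positive definite. It preserves (4.5), because $e^T\Delta v_k=0$. □

### 4.3 Failure of the Algorithm

We apply the algorithm to (4.1) with the coordinate decomposition of [11], taking the slacks as basic variables. Then $Yp_Y=(0,0,-c)$ and $p_Z=(d^y,d^z)$.

**Theorem 4.1** *Let $\iota\in(0,1)$ and $\mu>0$. There is a problem of the form (4.1) with the following property. For all values of $\eta,\rho,\tau,\bar\tau,\nu_{-1}$, there is a starting point from which the algorithm with $B_0=I$, in its BFGS or SR1 version, behaves as follows.*

I. *$B_k=I$ for all $k$, and the line search accepts every first trial step.*

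II. *The dual variables of the three bounds stay bounded and bounded away from zero.*

III. *The primal iterates converge to a point $(y,z,s)=(-L,0,0)$ at which $(y,z)$ violates all three convex inequalities. Moreover, $\sum_k\alpha_k<\infty$ and $\nu_k\to\infty$.*

**Proof:** Take $a$ and $Q_i$ from Lemmas 4.1 and 4.2. To distinguish the cycle from the iterates, we denote it by $(s_k^*,z_k^*,v_k^*)$.

Since $Z^T\nabla f=(y,z)$, the two vectors in (2.7) coincide. Thus $B_k=I$, whether or not updates are skipped. We first construct a sequence that always takes the step size of Step 2, and then verify (2.6). Let $L>\mu\max_ia_i$ be a large number, to be fixed in Step 3 below.

*Step 1: Rescaling.* Equation (2.1b) now reads

$$e^T\hat v=y+d^y,\qquad -Q(\hat v)z=z+d^z.$$

For $\varepsilon>0$, substitute

$$s=\varepsilon\tilde s,\qquad z=\sqrt\varepsilon\,\tilde z,\qquad d^z=\tilde d^z/\sqrt\varepsilon,\qquad d^v=\tilde d^v/\varepsilon,\qquad \alpha=\varepsilon\tilde\alpha.$$

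Then (2.1) becomes

$$\begin{aligned}
e^T\tilde d^v&=\varepsilon\,(y+d^y-e^Tv),\\
\tilde d^z+Q(\tilde d^v)\tilde z&=-\varepsilon\,(I+Q(v))\tilde z,\\
\mathcal Q(\tilde z,\tilde d^z)-d^ye+d^s&=ye+\mu a-\varepsilon\left(\tilde s+\tfrac12\mathcal Q(\tilde z,\tilde z)\right),\\
v\,d^s+\tilde s\,\tilde d^v&=\mu e-\varepsilon\,\tilde sv.
\end{aligned} \tag{4.7}$$

A step adds $\tilde\alpha\,(d^s,\tilde d^z,\tilde d^v,\varepsilon d^y)$ to the state $\omega:=(\tilde s,\tilde z,v,y)$.

For $\varepsilon=0$ and $\tilde s,v>0$, system (4.7) is nonsingular. To see this, take the inner product of the third homogeneous equation with $\tilde d^v$ and use the other three. This gives

$$\|\tilde d^z\|^2+\sum_i\frac{\tilde s_i}{v_i}(\tilde d^v_i)^2=0,$$

and hence all unknowns vanish.

Now let $\varepsilon=0$ and $\omega=\omega_k^*:=(s_k^*,z_k^*,v_k^*,-L)$. By (4.5) and property I of Lemma 4.1, the solution is

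$$(d^s,\tilde d^z,\tilde d^v)=\frac{\mu}{t_k}\,(\Delta s_k^*,\Delta z_k^*,\Delta v_k^*).$$

By property II, rule (2.5) gives $\tilde\alpha=t_k/\mu$, with a unique blocking variable. The step is therefore a smooth function of $(\omega,\varepsilon)$ near $(\omega_k^*,0)$, and at $\varepsilon=0$ it takes $\omega_k^*$ to $\omega_{k+1}^*$. The restriction $\alpha\le1$ is inactive for small $\varepsilon$.

Compose $P$ steps, and then divide $\tilde s$ by $q$ and $\tilde z$ by $\sqrt q$. This defines a smooth map $F(\omega,\varepsilon)$ with $F(\omega_0^*,0)=\omega_0^*$. Its value represents the new iterate at the scale $q\varepsilon$.

*Step 2: An orbit converging to the cycle.* We use the classical Lyapunov–Perron argument. Write

$$F(\omega_0^*+p,\varepsilon)=\omega_0^*+Dp+G(p,\varepsilon),\qquad D=\partial_\omega F(\omega_0^*,0).$$

Then $G(0,\varepsilon)=O(\varepsilon)$ and $\partial_pG=O(\|p\|+\varepsilon)$. Choose $\lambda\in(q,1)$ different from the moduli of all eigenvalues of $D$. Let $\Pi_-$ and $\Pi_+$ be the spectral projectors for the eigenvalues inside and outside the circle of radius $\lambda$. Consider the equations

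$$p_j=\sum_{0\le l<j}D^{j-1-l}\Pi_-G(p_l,q^l\varepsilon_0)-\sum_{l\ge j}D^{j-1-l}\Pi_+G(p_l,q^l\varepsilon_0)\qquad(j\ge0),$$

where negative powers are taken on the range of $\Pi_+$.

The two sums define a bounded linear operator on sequences with the norm $\sup_j\lambda^{-j}\|p_j\|$. For small $\varepsilon_0>0$, the right-hand side is therefore a contraction of a ball of radius $O(\varepsilon_0)$ into itself. Its fixed point satisfies

$$p_{j+1}=Dp_j+G(p_j,q^j\varepsilon_0),\qquad \|p_j\|=O(\varepsilon_0\lambda^j).$$

We start at the point represented by $\omega_0^*+p_0$ at the scale $\varepsilon_0$. For $0\le k<P$, iterate $jP+k$ is then represented at the scale $q^j\varepsilon_0$ by $\omega_k^*+O(\varepsilon_0\lambda^j)$. This proves II, the convergence to $(-L,0,0)$, and $\sum\alpha_k<\infty$.

*Step 3: The line search.* For each $L$, choose $\varepsilon_0$ so small that $\varepsilon_0L^2\le1$ and the orbit stays very close to the cycle. The cycle does not depend on $L$. Hence the positive constants $C_0$ and $C$ below can be taken independent of $L$ and $k$.

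Along the orbit we have

$$v_i\asymp1,\qquad s_i\asymp\alpha,\qquad |\Delta s_i|\lesssim\alpha,\qquad \|z\|^2+\|\Delta z\|^2\lesssim\alpha,$$

as well as $|\Delta y|\lesssim\alpha L$ and $c=Le+O(1)$. It follows that

$$|\Delta\psi|\le C,\qquad \alpha|\nabla\psi^Td|\le C.$$

Also,

$$\|c_{k+1}\|=\left\|(1-\alpha)c+\tfrac12\mathcal Q(\Delta z,\Delta z)\right\|\le(1-\alpha)\|c\|+C\alpha.$$

Thus (2.6) holds whenever

$$\alpha\nu_k\big((1-\eta)\|c\|-C\big)\ge2C. \tag{4.8}$$

The slack part of $Yp_Y$ is $-c$, and that of $Zp_Z$ is $d^s+c$. By (2.3),

$$\alpha\nu_k\|c\|\ge\alpha\pi_k\ge\sum_i\left(\frac{\alpha\mu c_i}{s_i}+\frac{\alpha v_ic_i^2}{s_i}+\frac{v_ic_i\Delta s_i}{s_i}\right)\ge C_0L^2-CL.$$

For sufficiently large $L$, this implies (4.8) in every iteration. The orbit is therefore the sequence generated by the algorithm. Since $\alpha_k\to0$ and $\|c_k\|$ is bounded, the last inequality also gives $\nu_k\to\infty$. □

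**Remarks.**

1. The example satisfies all of Assumption 3.1 in [11]. Hence the boundedness of $\{\nu_k\}$ cannot be dropped from [11, Theorem 3.2], even for convex problems with a Slater point.
2. The identity is the exact reduced Hessian of the Lagrangian at the solution of (4.1), but not along the iterates. Theorem 4.1 makes no claim about methods with exact second derivatives.
3. We do not claim that the failing starting points form an open set, as they do in the nonconvex example of [12].

## References

[1] P. Armand, J. Ch. Gilbert, and S. Jan-Jégou. A feasible BFGS interior point algorithm for solving convex minimization problems. *SIAM Journal on Optimization*, 11:199–222, 2000.

[2] P. Armand, J. Ch. Gilbert, and S. Jan-Jégou. A BFGS-IP algorithm for solving strongly convex optimization problems with feasibility enforced by an exact penalty approach. *Mathematical Programming*, 92:393–424, 2002.

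[3] H. Y. Benson, D. F. Shanno, and R. J. Vanderbei. Interior-point methods for nonconvex nonlinear programming: jamming and numerical testing. *Mathematical Programming*, 99:35–48, 2004.

[4] R. H. Byrd, J. Ch. Gilbert, and J. Nocedal. A trust region method based on interior point techniques for nonlinear programming. *Mathematical Programming*, 89:149–185, 2000.

[5] R. H. Byrd, M. Marazzi, and J. Nocedal. On the convergence of Newton iterations to non-stationary points. *Mathematical Programming*, 99:127–148, 2004.

[6] A. S. El-Bakry, R. A. Tapia, T. Tsuchiya, and Y. Zhang. On the formulation and theory of the Newton interior-point method for nonlinear programming. *Journal of Optimization Theory and Applications*, 89:507–541, 1996.

[7] F. Hamad and O. Hinder. An adaptive interior-point method with backtracking line search for convex constrained optimization. arXiv:2607.12318, 2026.

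[8] M. Kojima, N. Megiddo, and S. Mizuno. A primal-dual infeasible-interior-point algorithm for linear programming. *Mathematical Programming*, 61:263–280, 1993.

[9] W. F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. *SIAM Journal on Optimization*, 7:34–46, 1997.

[10] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193, 1989.

[11] A. Wächter and L. T. Biegler. Global and local convergence of a reduced space quasi-Newton barrier algorithm for large-scale nonlinear programming. CAPD Technical Report B-00-06, Carnegie Mellon University, 2000.

[12] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Mathematical Programming*, 88:565–574, 2000.

[13] A. Wächter and L. T. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Mathematical Programming*, 106:25–57, 2006.
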